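# Multiscale Comparison of Trend Curves That Are Parallel Most of the Time

Claude

*Autonomous unpublished manuscript*

In a panel with fixed effects, trends are identified only up to constants. Any statement about *where* two trends differ depends on how these constants are chosen. We align two trends by the offset that they keep most of the time, and determine what this costs. Suppose their difference lies in a known Hölder class of order $s$ and is constant except at a fraction of at most $\gamma$ of the $T$ observation times, where $\gamma\le\gamma_0<1/2$ is known. For Gaussian errors, the minimax rate for the offset is
$$T^{-1/2}+\gamma\,T^{-\frac{s}{2s+1}}\big\{\log\big(e+\gamma^2T^{\frac1{2s+1}}\big)\big\}^{-\frac{s+1}{2s+1}}.$$
A multiscale deconvolution estimator attains it. For $s\ge1$ and under moment and dependence conditions, the upper bound extends to serially dependent errors and covariates. With equal long-run variances, it yields a multiscale test that asymptotically controls the familywise error rate. The method also gives the exact rate for estimating the $L_1$-norm of a Hölder function in Gaussian regression.

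## 1 Introduction

Researchers who compare time trends usually want to know in which periods the trends part. Khismatullina and Vogt (2022), henceforth KV, address this question in the model
$$Y_{it}=m_i(t/T)+\beta_i^\top X_{it}+\alpha_i+\varepsilon_{it},\qquad 1\le i\le n,\ 1\le t\le T, \tag{1.1}$$
with nonparametric trends $m_i$, covariates $X_{it}$ and fixed effects $\alpha_i$. Their multiscale test reports intervals on which $m_i$ and $m_j$ differ, with simultaneous confidence. To separate $m_i$ from $\alpha_i$, they impose $\int_0^1m_i=0$.

This normalisation is harmless when one tests whether trends are parallel on the whole of $[0,1]$, as in Degras et al. (2012). For local statements it matters a great deal. Suppose two countries move in parallel, except for one recession in the first country. Centring lifts the first trend by a constant, so the centred trends differ throughout the period in which the countries moved together. In a long sample, the test correctly reports this difference, and its rejections no longer single out the recession.

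In this example the natural alignment is the gap that the two countries keep most of the time. We call this gap the *offset*. It is well defined whenever the trends are parallel for more than half of the time. We ask how accurately it can be estimated when the parallel periods are unknown, and what this implies for locating differences.

We determine the minimax rate, including its logarithmic factor and its dependence on the exceptional fraction $\gamma\le\gamma_0<1/2$. For Lipschitz trends, Gaussian errors and fixed $\gamma$, the rate is
$$T^{-1/3}(\log T)^{-2/3}.$$
In the same setting, the parametric rate is attainable if and only if $\gamma=O(T^{-1/6})$. We then modify the KV test so that it reports departures from the offset. This adds a term of the order of the estimation rate to the detectable signal. Whenever the rate is slower than parametric, no uniformly valid test avoids this term on intervals of length at most $\gamma/4$.

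The idea is as follows. The offset is the dominant atom in the distribution of the values of the difference curve. An estimate of the characteristic function of this distribution up to frequency $\Omega$ locates the atom to within order $1/\Omega$. If the data are smoothed with one bandwidth $b$, removing the noise calls for $\Omega^2\lesssim Tb\log T$, and the smoothing bias calls for $\Omega b^s\lesssim1$. Balancing the two gives $(T\log T)^{-s/(2s+1)}$, which turns out to be suboptimal. We use a larger bandwidth and restore the lost detail scale by scale, through Taylor polynomials of geometrically decreasing degree.

We know of no earlier treatment of this problem, but two lines of work are close to it.

The first concerns the location of an empirical null distribution; see Efron (2004), Jin and Cai (2007) and Carpentier et al. (2021). For $N$ normal means that are equal apart from a fraction $\gamma\le1/4$, Kotekal and Gao (2025) obtain the rate $N^{-1/2}+\gamma\{\log(e+\gamma^2N)\}^{-1/2}$. We take the use of characteristic functions from this literature, where the means have no smoothness. Identifying additive effects through sparse departures appears in Terbeck and Davies (1998).

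The second concerns nonsmooth functionals in Gaussian white noise. Lepski, Nemirovski and Spokoiny (1999) estimate the $L_1$-norm over Hölder balls at the rate $(T\log T)^{-s/(2s+1)}$, with a lower bound that is smaller by a logarithmic factor. Han, Jiao and Mukherjee (2020) show that this upper rate is sharp over Besov balls with finite integrability index. Hermite polynomial estimators and moment-matching priors come from these papers and from Cai and Low (2011). The factorisation over scales is our addition, and it is what improves on their rate.

Section 2 sets out the model. Section 3 constructs the estimator and the test, and Section 4 states their properties. Section 5 treats the $L_1$-norm. All proofs are in the Appendix.

## 2 The model framework

### 2.1 Notation

Fix $s>0$ and let $p=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions on $[0,1]$ with $|f^{(p)}(u)-f^{(p)}(v)|\le L|u-v|^{s-p}$. We write $f_t=f(t/T)$ and $\mathrm i=\sqrt{-1}$. For $\gamma=\gamma_T>0$, put
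$$N=T^{\frac1{2s+1}},\qquad \ell=\log(e+\gamma^2N),\qquad r_T=\gamma N^{-s}\ell^{-\frac{s+1}{2s+1}}. \tag{2.1}$$
Limits are taken as $T\to\infty$ with $n$ fixed. The trends may depend on $T$.

### 2.2 Model

We observe (1.1) and consider a pair $(i,j)$, whose indices we mostly suppress. Define
$$f=(m_i+\alpha_i)-(m_j+\alpha_j),\qquad D_t=(Y_{it}-\hat\beta_i^\top X_{it})-(Y_{jt}-\hat\beta_j^\top X_{jt}),\qquad e_t=D_t-f_t,$$
where $\hat\beta_i$ estimates $\beta_i$. The curve $f$ does not depend on any normalisation. Let $\tau^2=\sigma_i^2+\sigma_j^2>0$ be the sum of the long-run error variances, and let $\hat\tau^2\ge0$ estimate it.

### 2.3 Assumptions

For each pair under comparison, we assume the following.

**(A1)** $f\in\mathcal H(s,L)$.

**(A2)** There is a number $\theta$ such that $f_t\ne\theta$ for at most $\gamma T$ indices $t$, where $\gamma\le\gamma_0$ for a constant $\gamma_0<1/2$.

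**(A3)** On a possibly enlarged probability space, there are independent standard normal variables $\xi_t$ such that, for some $a>0$,
$$N^{-s}R_T+|\hat\tau^2-\tau^2|=O_p(N^{-1/2}+\gamma T^{-a}),\qquad R_T=\max_{t\le T}\Big|\sum_{t'\le t}(e_{t'}-\tau\xi_{t'})\Big|.$$

The offset $\theta$ in (A2) is unique. No restriction is placed on the number or position of the exceptional periods.

We use two settings. In the *Gaussian setting*, there are no covariates and the errors are i.i.d. $N(0,\sigma^2)$ with known $\sigma$. Then (A3) holds trivially.

In the *KV setting*, conditions (C1)–(C11) of KV hold and the long-run variances are equal. The estimators $\hat\beta_i$ and $\hat\sigma_i^2$ are KV's first-difference and subseries estimators. Their conditions require Lipschitz trends, stationary and weakly dependent covariates and errors, and errors that are independent across $i$ with $q>4$ moments. The scales $h$ of their test range over $[h_{\min},h_{\max}]$, with $Th_{\min}\gg T^{2/q}\log T$ and $h_{\max}\to0$.

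**Remark 2.1.** In the KV setting, four known results apply:

- The partial sums of each error process are within $o(T^{1/q})$ of a Gaussian random walk (Berkes, Liu and Wu, 2014).
- The maximal partial sum of the covariates is $O_p(\sqrt T)$ (Wu, 2007, Theorem 1).
- $\hat\beta_i-\beta_i=O_p(T^{-1/2})$ (KV, Lemma A.5).
- $\hat\sigma_i^2-\sigma_i^2=O_p(T^{-1/3})$ (KV, Lemma A.6).

Hence $R_T=O_p(T^{1/q})$. For $s\ge1$, condition (A3) therefore holds if $\gamma\ge T^{-1/12}$, and it holds for all $\gamma$ if $q\ge6$.

## 3 The multiscale estimator and test

### 3.1 Preliminary steps

Let $M=\lceil(T/\ell)^{1/(2s+1)}\rceil$ and $b_k=2^{-k}/M$ for $k\ge0$. The *blocks* of level $k$ are the nonempty sets $\{t:(l-1)b_k<t/T\le lb_k\}$. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^T$ onto the vectors that are polynomials of degree at most $p$ on each such block.

The matrices $Q_0=\Pi_0$ and $Q_k=\Pi_k-\Pi_{k-1}$ are mutually orthogonal projections. They vanish for large $k$ and sum to the identity. We write
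$$D_{kt}=(Q_kD)_t,\qquad f_{kt}=(Q_kf)_t,\qquad v_{kt}=\tau^2(Q_k)_{tt},\qquad \hat v_{kt}=\hat\tau^2(Q_k)_{tt}.$$

Define Hermite polynomials by $\sum_lH_l(y,v)z^l/l!=\exp(zy-z^2v/2)$, and let
$$P_d(\omega;y,v)=\sum_{l=0}^d\frac{(\mathrm i\omega)^l}{l!}H_l(y,v).$$
If $Z\sim N(\mu,v)$, then $\mathbb EH_l(Z,v)=\mu^l$. Thus $P_d(\omega;Z,v)$ is unbiased for the Taylor polynomial of degree $d$ of $e^{\mathrm i\omega\mu}$.

### 3.2 Construction of the estimator

For a small constant $c\in(0,1)$, set
$$\Omega=c^2\ell\,b_0^{-s},\qquad d_k=\lfloor c\ell\,2^{-ks/2}\rfloor\quad(k\ge1).$$
Let $J$ be the number of levels $k\ge1$ with $d_k\ge1$, so that $2^J\le\ell^{2/s}$. We estimate $\varphi(\omega)=T^{-1}\sum_te^{\mathrm i\omega f_t}$ by
$$\hat\varphi(\omega)=\frac1T\sum_{t=1}^T\exp\Big(\mathrm i\omega D_{0t}+\frac{\omega^2\hat v_{0t}}2\Big)\prod_{k=1}^JP_{d_k}(\omega;D_{kt},\hat v_{kt}). \tag{3.1}$$
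The coarsest scale is deconvolved exactly. The finer scales are noisier, but their signal is small, so low degrees suffice.

The estimator $\hat\theta$ is the smallest maximiser of the real function
$$\hat G(x)=\int_{-1}^1(1-|y|)\,\hat\varphi(\Omega y)\,e^{-\mathrm i\Omega yx}\,dy,$$
and $\hat\theta=0$ if there is none. This is the mode of a multiscale version of the deconvolution kernel estimator of Stefanski and Carroll (1990).

### 3.3 The test procedure

For each pair and each point $(u,h)$ of KV's grid $\mathcal G_T$, we test
$$H_0^{[i,j]}(u,h):\quad f=\theta\ \text{ on }[u-h,u+h].$$
Let $w_t=w_t(u,h)$ be KV's kernel weights. They are nonnegative, vanish outside this interval, have total variation $O((Th)^{-1/2})$, and satisfy
$$\sum_tw_t^2=1,\qquad W:=\sum_tw_t\asymp\sqrt{Th}.$$
Let $\lambda(h)=\sqrt{2\log\{1/(2h)\}}$ be the correction of Dümbgen and Spokoiny (2001). Let $q_{n,T}(\alpha)=O(\sqrt{\log T})$ be KV's Gaussian critical value. In the KV setting, their Theorem 4.1 gives
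$$\mathbb P\Big(\Big|\sum_tw_t(e_t-\bar e)\Big|\le\hat\tau\{\lambda(h)+q_{n,T}(\alpha)\}\text{ for all pairs and all }(u,h)\in\mathcal G_T\Big)\to1-\alpha, \tag{3.2}$$
where a bar denotes the average over time.

We reject $H_0^{[i,j]}(u,h)$ if
$$\Big|\sum_tw_t(D_t-\hat\theta)\Big|>\hat\tau\{\lambda(h)+q_{n,T}(\alpha)\}+\{C^*r_T+\lambda(h)T^{-1/2}\}W, \tag{3.3}$$
with $C^*$ from Theorem 4.1 below.

**Remark 3.1.** The KV test uses $\bar D$ in place of $\hat\theta$ and omits the last term of (3.3). On intervals where $f=\theta$, its weighted sum is $(\theta-\bar f)W+O_p(\sqrt{\log T})$, uniformly. For fixed $f$ with $\int f\ne\theta$, it therefore rejects on all such grid intervals with probability tending to one.

## 4 Theoretical properties

Our main result consists of matching upper and lower bounds for the offset.

**Theorem 4.1.** *Assume (A1)–(A3). Let $c$ be sufficiently small, depending only on $s,L,\tau,\gamma_0,a$. Then there is a constant $C^*$, depending only on these quantities and $c$, such that*
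$$|\hat\theta-\theta|\le C^*r_T+O_p(T^{-1/2}).$$

**Theorem 4.2.** *In the Gaussian setting, there is $c_*>0$, depending only on $s,L,\sigma$, such that*
$$\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \sup\ \mathbb P\big(|\tilde\theta-\theta|\ge c_*(r_T+T^{-1/2})\big)\ge\tfrac14.$$
*The infimum is over all estimators based on the panel, and the supremum is over all mean curves satisfying (A1) and (A2).*

The minimax rate is thus $r_T+T^{-1/2}$. It is parametric exactly when $\gamma=O(T^{-1/(4s+2)})$.

The next proposition gives the level and power of the test.

**Proposition 4.3.** *Consider the KV setting under the conditions of Theorem 4.1.*

*(i) The probability that (3.3) rejects at least one true hypothesis is at most $\alpha+o(1)$.*

*(ii) Fix a pair and a sequence $(u,h)\in\mathcal G_T$. Suppose that, for some $c_T\to\infty$,*
$$|f-\theta|\ge\frac{\tau\{\lambda(h)+q_{n,T}(\alpha)+c_T\}}{W}+2C^*r_T\quad\text{on }[u-h,u+h]. \tag{4.1}$$
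*Then $H_0^{[i,j]}(u,h)$ is rejected with probability tending to one.*

The first term in (4.1) is the usual requirement when the offset is known. The second can be absorbed into $c_T$ if $r_T\sqrt{Th}=O(1)$. For fixed $\gamma$, this covers all scales
$$h\lesssim(\log T/T)^{1/(2s+1)}\log T.$$
On longer intervals the first term keeps shrinking while the second does not. This floor applies to every test, even a test of a single interval.

**Proposition 4.4.** *Consider the Gaussian setting with $\gamma^2N\to\infty$, and let $I_T$ be an interval of length at most $\gamma/4$. Suppose a test of "$f=\theta$ on $I_T$" has level at most $\alpha+o(1)$, uniformly under (A1) and (A2). Then its power is at most $\alpha+o(1)$ against some curves that satisfy (A1), (A2) and $|f-\theta|\ge c_*r_T$ throughout $I_T$.*

**Remark 4.5.** The procedures use $s$ and bounds on $L$, $\gamma$ and $\tau$. We do not treat adaptation to these quantities. The results are asymptotic, and the constants $c$ and $C^*$ have not been calibrated for samples of realistic size.

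## 5 The average distance between two curves

The estimator (3.1) also measures how far apart two curves are on average. This requires no parallel periods.

**Proposition 5.1.** *In the Gaussian setting, for every $s>0$,*
$$\inf_{\tilde\Lambda}\ \sup_{f\in\mathcal H(s,L),\ \|f\|_\infty\le L}\ \mathbb E\Big|\tilde\Lambda-\int_0^1|f|\Big|\ \asymp\ T^{-\frac s{2s+1}}(\log T)^{-\frac{s+1}{2s+1}}.$$

This closes the logarithmic gap of Lepski, Nemirovski and Spokoiny (1999) for the $L_1$-norm, in the regression version of their problem. The rate is smaller than their upper bound by the factor $(\log T)^{1/(2s+1)}$.

## A Appendix

Constants $C$ may change from line to line. They depend only on $s,L,\tau,\gamma_0$, and in particular not on $c$. Throughout, $T$ is large, so that
$$\ell/(CT)\le b_0^{2s+1}\le\ell/T. \tag{A.1}$$

### Auxiliary results

**Lemma A.1.** *(i) The entries of $\Pi_k$, and the total variation of each of its rows, are at most $C/(Tb_k)$ in absolute value. Its absolute row and column sums are at most $C$.*

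*(ii) Under (A1), $\max_t|f_t-(\Pi_kf)_t|\le Cb_k^s$.*

*(iii) Under (A1) and (A2), $T^{-1}\sum_t|f_t-(\Pi_kf)_t|\le C\gamma b_k^s$.*

**Proof.** Let $B$ be a block with $|B|\ge2p+2$, and let $B'\subseteq B$ contain at least half of its points. Then $B'$ contains $p+1$ points with mutual distances at least $|B|/(4p+4)$. By Lagrange interpolation, every polynomial $P$ of degree at most $p$ satisfies
$$\max_B|P|\le C\max_{B'}|P|. \tag{A.2}$$

(i) Taking for $B'$ the points where $|P|$ is smallest gives $\max_BP^2\le C|B|^{-1}\sum_BP^2$. This inequality is trivial for smaller blocks. Since $(\Pi_k)_{tt}=\sup_PP(t)^2/\sum_BP^2$, the diagonal entries on $B$ are at most $C/|B|$. By Cauchy–Schwarz, so are all other entries in absolute value. Each row is a polynomial of degree at most $p$ on one block and zero elsewhere, so it has a bounded number of monotone pieces. Finally, $|B|\ge Tb_k/2$.

(ii) On each block, $f$ is within $Lb_k^s$ of a Taylor polynomial $P$, which $\Pi_k$ reproduces. Now use the bound on the row sums.

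(iii) Let $\gamma_B$ be the fraction of points of $B$ with $f_t\ne\theta$. It suffices to show
$$\sum_{t\in B}|f_t-(\Pi_kf)_t|\le C\gamma_B|B|b_k^s.$$
For $\gamma_B=0$ the left side vanishes, and for $\gamma_B\ge1/(2p+2)$ the bound follows from (ii). In the remaining case, $|B|>2p+2$ and $|P-\theta|\le Lb_k^s$ on at least half of $B$. By (A.2), $|f_t-\theta|\le Cb_k^s$ on all of $B$. Hence $\sum_B|f_t-\theta|\le C\gamma_B|B|b_k^s$. The claim follows because $\Pi_k$ reproduces constants and has bounded column sums. ∎

Lemma A.1 and (A.1) imply
$$\Omega^2v_{kt}\le Cc^4\ell\,2^k\quad(k\ge0), \tag{A.3}$$
$$\max_t|f_{kt}|\le Cb_k^s,\qquad \frac1T\sum_t|f_{kt}|\le C\gamma b_k^s\quad(k\ge1). \tag{A.4}$$

**Lemma A.2.** *Let $d\ge1$ be an integer, $0<\gamma<1/2$ and $x_*=\gamma/(8d)$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with $\mu_0(\{0\})\ge1-\gamma/8$ and $\mu_1(\{x_*\})\ge1-\gamma/8$. Their moments agree up to order $d$ and differ by at most $\gamma$ at every order.*

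**Proof.** For polynomials $P$ of degree at most $d$, Bernstein's inequality states that $|P'(x)|\le d(1-x^2)^{-1/2}\max_{[-1,1]}|P|$. Thus
$$|P(x_*)-P(0)|\le\frac\gamma4\max_{[-1,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ of total variation at most $\gamma/4$ with $\int P\,d\nu=P(x_*)-P(0)$ for all such $P$. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $m\le\gamma/8$. Set
$$\mu_0=\frac{\delta_0+\nu_+}{1+m},\qquad\mu_1=\frac{\delta_{x_*}+\nu_-}{1+m}.$$
The moments agree up to order $d$, and every moment difference is at most $x_*+2m\le\gamma$. ∎

### Proof of Theorem 4.1

Let $\tilde\varphi$ be the version of (3.1) computed from $\tilde D_t=f_t+\tau\xi_t$ and the true variances $v_{kt}$. Denote its summands by $F_t(\omega)$. Steps 1 and 2 bound its bias and variance, Step 3 passes to $\hat\varphi$, and Step 4 treats the maximiser. Throughout, $|\omega|\le\Omega$.

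**Step 1.** The $Q_k$ are mutually orthogonal, so the variables $\tilde D_{kt}\sim N(f_{kt},v_{kt})$ are independent across $k$. Hence
$$\mathbb EF_t(\omega)=e^{\mathrm i\omega f_{0t}}\prod_{k\ge1}\sum_{l=0}^{d_k}\frac{(\mathrm i\omega f_{kt})^l}{l!},$$
where the factors with $k>J$ equal one. Put
$$x_{kt}=\frac{e\,\Omega|f_{kt}|}{d_k+1}\le e\,c\,2^{ks/2}b_0^{-s}|f_{kt}|.$$
By (A.4), for small $c$,
$$\sum_{k\ge1}x_{kt}\le Cc\le1,\qquad \frac1T\sum_t\sum_{k\ge1}x_{kt}\le Cc\gamma.$$
The $k$-th factor differs from $e^{\mathrm i\omega f_{kt}}$ by at most
$$\frac{|\omega f_{kt}|^{d_k+1}}{(d_k+1)!}\le\Big(\frac{|\omega|}{\Omega}x_{kt}\Big)^{d_k+1}\le x_{kt}. \tag{A.5}$$
Consequently $|\mathbb EF_t(\omega)-e^{\mathrm i\omega f_t}|\le\prod_k(1+x_{kt})-1\le e\sum_kx_{kt}$, and
$$|\mathbb E\tilde\varphi(\omega)-\varphi(\omega)|\le Cc\gamma. \tag{A.6}$$

**Step 2.** The number $|H_l(y,v)|/l!$ is at most the coefficient of $z^l$ in $\exp(z|y|+z^2v/2)$. For $d\le d_k$, multiply the $l$-th term of $P_d$ by $2^{k(d_k-l)}\ge1$ to obtain
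$$|P_d(\omega;y,v)|\le2^{kd_k}\exp\big(2^{-k}\Omega|y|+4^{-k}\Omega^2v/2\big). \tag{A.7}$$
Therefore $|F_t(\omega)|\le U_t$, where
$$U_t=e^{\Omega^2v_{0t}/2}\prod_{k=1}^J2^{kd_k}\exp\big(2^{-k}\Omega|\tilde D_{kt}|+4^{-k}\Omega^2v_{kt}/2\big).$$
For $Z\sim N(\mu,v)$ and $z\ge0$ we have $\mathbb Ee^{z|Z|}\le2e^{z|\mu|+z^2v/2}$. By independence,
$$\log\mathbb EU_t^2\le\Omega^2v_{0t}+\sum_{k=1}^J\big(\log2+kd_k\log4+2^{1-k}\Omega|f_{kt}|+3\cdot4^{-k}\Omega^2v_{kt}\big)\le Cc\ell. \tag{A.8}$$
The last step uses (A.3), the bound $\Omega|f_{kt}|\le Cc^2\ell$ from (A.4), and $J\le\sum_kkd_k\le Cc\ell$.

The sums of $F_t$ over different blocks of level zero are independent, and each block has at most $2Tb_0$ points. Since $b_0\le\ell/N$,
$$\operatorname{Var}\tilde\varphi(\omega)\le2b_0\max_t\operatorname{Var}F_t(\omega)\le2\ell N^{-1}e^{Cc\ell}. \tag{A.9}$$

**Step 3.** Summation by parts and Lemma A.1(i) give $|D_{kt}-\tilde D_{kt}|\le CR_T/(Tb_k)$. By (A.1), (A.3) and $2^J\le\ell^{2/s}$,
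$$\eta:=\max_t\sum_{k=0}^J\Big(\Omega|D_{kt}-\tilde D_{kt}|+\frac{\Omega^2}2|\hat v_{kt}-v_{kt}|\Big)\le C\ell^{1+2/s}\big(N^{-s}R_T+|\hat\tau^2-\tau^2|\big).$$
In particular, $\eta=o_p(1)$ by (A3).

We have $\partial_yP_d=\mathrm i\omega P_{d-1}$ and $\partial_vP_d=\omega^2P_{d-2}/2$, with $P_d=0$ for $d<0$. The exponential factor in (3.1) satisfies the same identities with no change of index. Apply (A.7) along the segment from $(\tilde D_{kt},v_{kt})_k$ to $(D_{kt},\hat v_{kt})_k$, on which the bound $U_t$ grows by at most the factor $e^\eta$. This gives
$$\sup_{|\omega|\le\Omega}|\hat\varphi(\omega)-\tilde\varphi(\omega)|\le\eta e^\eta\frac1T\sum_tU_t.$$
Together with (A.6), (A.8), (A.9), (A3) and Markov's inequality, we get
$$\zeta:=\int_{-1}^1(1-|y|)\,|\hat\varphi(\Omega y)-\varphi(\Omega y)|\,dy\le Cc\gamma+O_p\big(\ell^{1+2/s}e^{Cc\ell}(N^{-1/2}+\gamma T^{-a})\big).$$

Choose $c$ so that $Cc<\min\{1/4,a\}$. Since $e^\ell\le T$, the last term is $O_p(e^{\ell/4}N^{-1/2})+o_p(\gamma)$. Moreover,
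$$e^{\ell/4}N^{-1/2}\le2N^{-1/2}+(\gamma N^{-1/2})^{1/2},$$
and $Z(\gamma N^{-1/2})^{1/2}\le c\gamma+Z^2N^{-1/2}/c$ for every $Z$. Hence
$$\zeta\le Cc\gamma+O_p(N^{-1/2}). \tag{A.10}$$
After decreasing $c$ if necessary, $\zeta\le(1-2\gamma_0)/4$ with probability tending to one. We work on this event.

**Step 4.** Let
$$\kappa(z)=\int_{-1}^1(1-|y|)e^{\mathrm izy}\,dy=\Big(\frac{\sin(z/2)}{z/2}\Big)^2,\qquad G(x)=\frac1T\sum_t\kappa\big(\Omega(f_t-x)\big).$$
Then $|\hat G-G|\le\zeta$ and $|\hat G'-G'|\le\Omega\zeta$ everywhere. The function $\hat G$ vanishes at infinity and $\hat G(\theta)\ge1-\gamma-\zeta>0$, so it has a maximiser.

Put $z=\Omega(\hat\theta-\theta)$. From $G(\hat\theta)\ge G(\theta)-2\zeta$, condition (A2) and $0\le\kappa\le1$, we obtain
$$1-\kappa(z)\le\frac{\gamma+2\zeta}{1-\gamma}\le\frac1{2(1-\gamma_0)}<1.$$
Since $\kappa(z)\le4/z^2$, this gives $|z|\le C$. If $\gamma+2\zeta>1/4$, it follows that $|z|\le C(\gamma+\zeta)$.

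If $\gamma+2\zeta\le1/4$, then $\kappa(z)\ge2/3$ and so $|z|\le\pi$. On this range $|\kappa'(z)|\ge|z|/C$. The equation $\hat G'(\hat\theta)=0$ and the bound $|\kappa'|\le1$ give $(1-\gamma)|\kappa'(z)|\le\gamma+\zeta$. So again $|z|\le C(\gamma+\zeta)$.

Finally, $\Omega^{-1}\le c^{-2}N^{-s}\ell^{-(s+1)/(2s+1)}$ by (A.1), and $N^{-s-1/2}=T^{-1/2}$. The theorem follows from (A.10). ∎

### Proof of Theorem 4.2

Give series $i$ the mean curve $f$ and all other series the mean curve zero. Only the observations $Y_{it}=f_t+\sigma\xi_t$ are then informative.

**Step 1.** We construct two priors. Let $\psi\ge0$ be smooth and supported on $[-1,1]$, with $\sum_{l\in\mathbb Z}\psi(x-l)=1$. Apply Lemma A.2 with $d=\lceil\ell\rceil$. Under prior $\iota\in\{0,1\}$, draw $z_0,\dots,z_M$ independently from $\mu_\iota$ and set
$$f(u)=A\sum_{l=0}^Mz_l\,\psi(u/b_0-l),\qquad A=c_1b_0^s.$$
Since $|f^{(k)}|\le CAb_0^{-k}$ for $k\le p+1$, condition (A1) holds when $c_1$ is small.

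Call a coefficient exceptional if it differs from the main atom of $\mu_\iota$. Outside the supports of the bumps with exceptional coefficients, $f$ equals $0$ under prior 0 and $Ax_*$ under prior 1. Each coefficient is exceptional with probability at most $\gamma/8$ and affects at most $2Tb_0+1$ observations.

If $\ell\ge2$, then $\gamma\ge N^{-1/2}$ and so $\gamma/b_0\to\infty$. By Chebyshev's inequality, the affected fraction is then at most $\gamma/4+o_p(\gamma)$. Thus (A2) holds with prior probability tending to one, and the two offsets differ by
$$Ax_*\ge c_1r_T/C. \tag{A.11}$$

**Step 2.** We bound the distance between the two laws of the data. Write $(f_t)=A\Psi z$. The matrix $\Psi$ is nonnegative, with row sums one and column sums at most $3Tb_0$. Its squared operator norm is therefore at most $3Tb_0$.

Put $S^2=3Tb_0A^2/\sigma^2$, and let $V\sim N(Sz,I_{M+1})$. Adding independent Gaussian noise with covariance $\sigma^2I-A^2S^{-2}\Psi\Psi^\top\succeq0$ to $AS^{-1}\Psi V$ reproduces the law of the data. It thus suffices to compare the two laws of $V$. By (A.1), $S^2\le e^{-3}\ell$ when $c_1$ is small.

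Let $g_\iota$ be the density of one coordinate of $V$ under prior $\iota$, and let $\phi$ be the standard normal density. Then $g_0\ge\phi/2$. Expanding in Hermite polynomials and using Lemma A.2,
$$\int\frac{(g_1-g_0)^2}{g_0}\le2\sum_{l>d}\frac{S^{2l}}{l!}\Big(\int x^l\,d(\mu_1-\mu_0)\Big)^2\le2\gamma^2\sum_{l>d}e^{-2l}\le2\gamma^2e^{-2\ell}.$$
There are $M+1\le N+2$ independent coordinates, and $\gamma^2N\le e^\ell$. The total variation distance between the two laws is therefore at most
$$Ce^{-\ell/2}. \tag{A.12}$$

**Step 3.** Choose a constant $\ell_0\ge2$ such that (A.12) is at most $1/4$ for $\ell\ge\ell_0$. For such $\ell$, every estimator errs by at least $Ax_*/2$ with probability at least $3/8-o(1)$ under one of the priors.

For any $\ell$, the constant curves $0$ and $\sigma T^{-1/2}$ give laws at total variation distance less than $1/2$. They force an error of at least $\sigma T^{-1/2}/2$ with probability at least $1/4$. If $\ell<\ell_0$, then $r_T\le CT^{-1/2}$. Together with (A.11), these bounds prove the theorem. ∎

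### Proof of Proposition 4.3

We have
$$\sum_tw_t(D_t-\hat\theta)=\sum_tw_t(f_t-\theta)+\sum_tw_t(e_t-\bar e)+(\bar e+\theta-\hat\theta)W. \tag{A.13}$$
By Remark 2.1, $\bar e=O_p(T^{-1/2})$. Since $\lambda(h_{\max})\to\infty$, Theorem 4.1 shows that, with probability tending to one,
$$|\bar e+\theta-\hat\theta|\le C^*r_T+\lambda(h)T^{-1/2}$$
for all pairs and all scales in the grid. The first sum on the right of (A.13) vanishes under $H_0^{[i,j]}(u,h)$. So (3.2) gives (i).

For (ii), $f-\theta$ has constant sign on the interval by continuity. The first sum on the right of (A.13) is thus at least $W$ times the right side of (4.1) in absolute value. By summation by parts, the second sum equals
$$\tau\sum_tw_t\xi_t+O\big(R_T/\sqrt{Th}\big)-\bar eW=O_p(1).$$
Moreover, $\lambda(h)T^{-1/2}W\to0$ and $(\hat\tau-\tau)\{\lambda(h)+q_{n,T}(\alpha)\}=o_p(1)$. The left side of (3.3) therefore exceeds the right side by at least $\tau c_T-O_p(1)$. ∎

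### Proof of Proposition 4.4

In both priors from the proof of Theorem 4.2, set $z_l=0$ whenever the support of the $l$-th bump meets $I_T$. This adds at most $\gamma/4+O(b_0)$ to the exceptional fraction, so (A2) still holds with probability tending to one.

Now $f=0$ on $I_T$ under both priors. The hypothesis is true under prior 0, whereas $f-\theta=-Ax_*$ on $I_T$ under prior 1. The bound (A.12) remains valid and tends to zero because $\ell\to\infty$. The average power under prior 1 is therefore at most $\alpha+o(1)$. The claim follows from (A.11), after decreasing $c_*$ if necessary. ∎

### Proof of Proposition 5.1

*Upper bound.* Construct $\hat\varphi=\tilde\varphi$ with $\gamma=1$ and $c$ small. Then $\ell\asymp\log T$, and $1/\Omega$ has the order of the claimed rate. Define
$$\hat\Lambda=\frac2\pi\int_{1/\Omega}^{\Omega}\frac{1-\operatorname{Re}\hat\varphi(\omega)}{\omega^2}\,d\omega.$$
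Let $g=\Pi_Jf$ and $\varphi_g(\omega)=T^{-1}\sum_te^{\mathrm i\omega g_t}$. Since $d_{J+1}=0$, Lemma A.1(ii) gives $\max_t|f_t-g_t|\le C/\Omega$. In the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega,$$
the frequencies outside $[1/\Omega,\Omega]$ contribute at most $(x^2+4)/(\pi\Omega)$. Also, $T^{-1}\sum_t|f_t|=\int|f|+O(T^{-\min\{s,1\}})$. Replacing $\hat\varphi$ by $\varphi_g$ in $\hat\Lambda$ therefore gives $\int|f|+O(1/\Omega)$.

The bounds (A.5) and (A.7)–(A.9) do not use (A2). Since $d_k\ge1$ for $1\le k\le J$, (A.5) yields
$$|\mathbb E\hat\varphi(\omega)-\varphi_g(\omega)|\le C(\omega/\Omega)^2.$$
The Gaussian Poincaré inequality, the identity $\partial_yP_d=\mathrm i\omega P_{d-1}$, and (A.3), (A.7) and (A.8) give
$$\operatorname{Var}F_t(\omega)\le\omega^2\sum_{k=0}^Jv_{kt}\,\mathbb EU_t^2\le C(\omega/\Omega)^2\ell^{1+2/s}e^{Cc\ell}.$$
With $Cc<1/4$, the first inequality in (A.9) shows that $\hat\varphi(\omega)$ has standard deviation at most $N^{-1/4}|\omega|/\Omega$ for large $T$. Integrating the bias and the standard deviation against $\omega^{-2}$ gives $\mathbb E|\hat\Lambda-\int|f||=O(1/\Omega)$, uniformly in $f$.

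*Lower bound.* Use the priors from the proof of Theorem 4.2 with $\gamma=1/4$. Then $\Delta=Ax_*$ has the order of the claimed rate, and both $f$ and $f-\Delta$ lie in the parameter class. With prior probability tending to one,
$$\frac1T\sum_t\big(|f_t-\Delta|-|f_t|\big)$$
is at least $\Delta/2$ under prior 0 and at most $-\Delta/2$ under prior 1. Passing from sums to integrals changes this quantity by $o(\Delta)$.

Apply a given estimator to the data, and again after subtracting $\Delta$ from series $i$. If both errors are below $\Delta/5$, the sign of the difference of the two estimates identifies the prior. By (A.12), the two error probabilities of any such decision sum to at least $1-o(1)$. The worst-case probability of an estimation error of at least $\Delta/5$ is therefore at least $1/4-o(1)$. ∎
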